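\documentclass[twoside,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\hG}{\widehat{\Gamma}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\begin{document}
\title{On the worst-case convergence factor and the optimal parameters of the generalized shift-splitting method for saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} The generalized shift-splitting iteration is known to converge for all positive parameters $\alpha,\beta$ when the (1,1)-block of the saddle point matrix is symmetric positive definite, the (2,2)-block is symmetric positive semidefinite and the constraint block has full row rank. In this paper, its exact worst-case convergence factor is found for every $\alpha,\beta>0$. The worst case is taken over all problems whose (1,1)-block and Schur complement have their eigenvalues in two given positive intervals, with endpoint ratios $\kappa_A$ and $\kappa_G$; no rank condition is needed. The minimax parameters are obtained in closed form and give the factor $(R-1)/(R+1)$, where $R=\sqrt{2\kappa_A+2\kappa_G-1}$. For $\kappa_A,\kappa_G>1$ we also find the optimal asymptotic worst-case factor when both parameters may change freely at each step. The number of steps per digit of accuracy is then logarithmic in $\kappa_A\kappa_G$. For fixed parameters and a nonsymmetric positive definite (1,1)-block with relatively bounded skew-symmetric part, the worst-case distance of the factor from one is determined up to an absolute constant.

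\section{Introduction}\label{Sec1}

We study the iterative solution of the saddle point system
\begin{equation}\label{sys}
\cA u\equiv\begin{pmatrix}A&B^T\\-B&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix}\equiv b,
\end{equation}
in which $A\in\mathbb{R}^{n\times n}$ has a symmetric positive definite (SPD) symmetric part $H=\frac12(A+A^T)$, $C\in\mathbb{R}^{m\times m}$ is symmetric positive semidefinite and $B\in\mathbb{R}^{m\times n}$. Our main concern is the case $A=H$, which covers stable and stabilized discretizations of the Stokes equations (see \cite{BGL,ESW}).

Shift-splitting was introduced by Bai, Yin and Su \cite{BYS} for non-Hermitian positive definite systems. Cao, Du and Niu \cite{CDN} carried it over to \eqref{sys} with $C=0$, and Chen and Ma \cite{CM} added a second parameter. For general $C$, Salkuyeh, Masoudi and Hezari \cite{SMH} studied the modified generalized shift-splitting (MGSS) iteration
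\begin{equation}\label{it}
(\Omega+\cA)u^{(k+1)}=(\Omega-\cA)u^{(k)}+2b,\qquad \Omega=\diag(\alpha I,\beta I),
\end{equation}
with iteration matrix $\Gamma_{\alpha,\beta}=(\Omega+\cA)^{-1}(\Omega-\cA)$. Their main theorem states that the spectral radius satisfies $\rho(\Gamma_{\alpha,\beta})<1$ for all $\alpha,\beta>0$ if $A$ is SPD and $B$ has full row rank.

That theorem has since been extended to nonsymmetric $A$ \cite{CLY,SMH2} and, as a semi-convergence result, to singular systems \cite{SS}. The closest quantitative work is that of Ren, Cao and Niu \cite{RCN}, who enclosed the nonreal eigenvalues of the generalized shift-splitting preconditioned matrix in an intersection of two discs and the real ones in a positive interval. Related enclosures were given for singular problems in \cite{SSY} and for double saddle point problems in \cite{AK}. As far as we know, neither the exact worst-case factor of \eqref{it} nor its minimizer has been determined, and no optimal rate is known for variable parameters.

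In this paper, we solve these problems for symmetric $A$. Put $G=C+BH^{-1}B^T$, which is the Schur complement when $A=H$. Fix $0<a_1\le a_2$, $0<s_1\le s_2$ and $\eta\ge0$. Let $\cS_\eta$ be the set of all matrices $\cA$ as in \eqref{sys}, of any sizes $n,m\ge1$, such that
\[
a_1I\preceq H\preceq a_2I,\qquad s_1I\preceq G\preceq s_2I,\qquad \|H^{-1/2}(A-H)H^{-1/2}\|_2\le\eta,
\]
where $\preceq$ is the semidefinite order. We write
\[
\cS=\cS_0,\qquad \kappa_A=a_2/a_1,\qquad \kappa_G=s_2/s_1 .
\]
Each problem treated in \cite{SMH} belongs to $\cS$ if the four constants are taken to be the extreme eigenvalues of its $A$ and $G$. We prove that
\begin{equation}\label{main}
\max_{\cA\in\cS}\rho(\Gamma_{\alpha,\beta})=\max\left\{\frac{a_2-\alpha}{a_2+\alpha},\ \frac{\beta-s_1}{\beta+s_1},\ \sqrt{\frac{|\theta-1|}{\theta+1}}\right\},\qquad \theta=\frac{\alpha}{a_1}+\frac{s_2}{\beta},
\end{equation}
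together with an error bound independent of $n$ and $m$ (Theorem \ref{th1}), and we minimize this expression (Theorem \ref{th2}). For $\cS_\eta$ we obtain an estimate which is sharp up to an absolute constant (Theorem \ref{th3}).

We then allow a new pair $(\alpha_j,\beta_j)$ at each step. For $\kappa_A,\kappa_G>1$, the best asymptotic factor per step on $\cS$ is shown to be exactly $e^{-1/M}$, where $M\le 2\pi^{-2}\log(16\kappa_A\kappa_G)$ is given by elliptic integrals (Theorems \ref{th4} and \ref{th5}). The upper bound uses the classical Zolotarev parameters. The lower bound needs a further idea, since iteration matrices with different ratios $\beta_j/\alpha_j$ do not commute in general. Throughout, the systems with $\Omega+\cA$ are assumed to be solved exactly.

Section \ref{Sec2} deals with fixed parameters and Section \ref{Sec3} with variable ones. The formulas are evaluated for sample data in Section \ref{Sec4}, and Section \ref{Sec5} concludes the paper.

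\section{The convergence factor of the generalized shift-splitting method}\label{Sec2}

Let $\alpha,\beta>0$, let $\theta$ be as in \eqref{main}, and set
\[
\hA=\Omega^{-1/2}\cA\Omega^{-1/2},\qquad \hG=\Omega^{1/2}\Gamma_{\alpha,\beta}\Omega^{-1/2}=(I+\hA)^{-1}(I-\hA).
\]
The inverse exists because the symmetric part of $\hA$ is positive semidefinite. The eigenvalues of $\Gamma_{\alpha,\beta}$ are $\lambda=(1-\omega)/(1+\omega)$, where $\omega$ runs through the eigenvalues of $\hA$. In the norm $\norm{u}_\Omega=\|\Omega^{1/2}u\|_2$ we have $\|\Gamma_{\alpha,\beta}^k\|_\Omega=\|\hG^k\|_2$.

The map $\cA\mapsto\hA$ takes $\cS_\eta$ onto the class with constants $a_i/\alpha$, $s_i/\beta$ and the same $\eta$. Hence we may assume $\alpha=\beta=1$ in a proof whenever this is convenient. We shall use the increasing function
\[
\chi(z)=\frac{z-1}{z+1},\qquad z\ge0,
\]
and the test matrices
\begin{equation}\label{test}
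\cA(a,s)=\begin{pmatrix}a&\sqrt{as}\\-\sqrt{as}&0\end{pmatrix},\qquad\textrm{for which}\quad \det\Gamma_{\alpha,\beta}=\chi\Big(\frac{\alpha}{a}+\frac{s}{\beta}\Big).
\end{equation}
They belong to $\cS$ when $a\in[a_1,a_2]$ and $s\in[s_1,s_2]$.

\begin{lem}\label{Lem1}
Let $\cA\in\cS_\eta$, $u=(x;y)\in\mathbb{C}^{n+m}$ and $r=\Re(u^*\cA u)=x^*Hx+y^*Cy$. Then $\norm{x}_2^2\le r/a_1$ and $\norm{Cy-Bx}_2^2\le s_2r$.
\end{lem}

\begin{proof}
The first inequality follows from $H\succeq a_1I$. The matrix $V=(-BH^{-1/2},\ C^{1/2})$ satisfies $VV^T=G$, so $\norm{V}_2^2\le s_2$. Since $Cy-Bx=V(H^{1/2}x;C^{1/2}y)$, the second inequality follows.
\end{proof}

Let $J=\diag(I_n,-I_m)$. For symmetric $A$ we have $J\hA=\hA^TJ$, a property exploited in \cite{BS,LP}. It implies that $J$ times any real rational function of $\hA$ is symmetric. The next lemma is the basis of our upper bounds on $\cS$.

\begin{lem}\label{Lem2}
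If $\cA\in\cS$, then $-I\preceq J\hG\preceq\chi(\theta)I$.
\end{lem}

\begin{proof}
Assume $\alpha=\beta=1$. Let $J\hG v=\nu v$, where $v=(v_1;v_2)$ is a real unit vector, and put $u=(x;y)=(I+\cA)^{-1}v$. Then $(I-\cA)u=\hG v=\nu Jv$, and so
\[
u=\tfrac12(v+\nu Jv),\qquad \cA u=\tfrac12(v-\nu Jv).
\]
Therefore $x=\frac12(1+\nu)v_1$, $Cy-Bx=\frac12(1+\nu)v_2$ and $u^T\cA u=\frac14(1-\nu^2)$. Adding the two inequalities of Lemma \ref{Lem1} gives $(1+\nu)^2\le\theta(1-\nu^2)$, that is, $-1\le\nu\le\chi(\theta)$.
\end{proof}

Bounds of the following kind for real eigenvalues are familiar (compare \cite{BS,Berg,RCN}). We prove the form that we need.

\begin{lem}\label{Lem3}
If $\cA\in\cS$, then every real eigenvalue $\omega$ of $\hA$ satisfies
\[
\min\{a_1/\alpha,\ s_1/\beta\}\le\omega\le\max\{a_2/\alpha,\ s_2/\beta\}.
\]
\end{lem}

\begin{proof}
Assume $\alpha=\beta=1$ and $\omega\notin[a_1,a_2]$, and let $(x;y)$ be a real eigenvector. Then $x=-(A-\omega I)^{-1}B^Ty$, so we may take $\norm{y}_2=1$, and
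\[
\omega=y^TCy+y^TB(A-\omega I)^{-1}B^Ty.
\]
If $\omega>a_2$, this yields $\omega\le y^TCy\le s_2$. Suppose that $\omega<a_1$. We have $\omega\ge0$, since $\cA+\cA^T\succeq0$. Thus $(A-\omega I)^{-1}\succeq A^{-1}$ and $\omega\ge y^TGy\ge s_1$.
\end{proof}

\begin{thm}\label{th1}
Let $\alpha,\beta>0$ and
\[
\varrho=\varrho(\alpha,\beta)=\max\Big\{\chi(a_2/\alpha),\ \chi(\beta/s_1),\ |\chi(\theta)|^{1/2}\Big\}.
\]
Then $\max_{\cA\in\cS}\rho(\Gamma_{\alpha,\beta})=\varrho<1$. Moreover, for every $\cA\in\cS$ and $k\ge1$,
\begin{equation}\label{power}
\|\Gamma_{\alpha,\beta}^k\|_\Omega\le\varrho^k+k(1-\varrho^2)\varrho^{k-1}.
\end{equation}
\end{thm}

\begin{proof}
Since $|\chi(z)|<1$ for $z>0$, we have $\varrho<1$. Let $\cA\in\cS$ and $\varrho\le\sigma<1$. By Lemma \ref{Lem2}, $(J\hG+I)(J\hG-\sigma^2I)\preceq0$. As $(J\hG)^2=\hG^T\hG$, this reads
\begin{equation}\label{key}
\hG^T\hG\preceq\sigma^2I-(1-\sigma^2)J\hG .
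\end{equation}

Let $\hG v=\lambda v$ with $v\ne0$. Both $v^*Jv$ and $v^*J\hG v=\lambda v^*Jv$ are real. If $\lambda$ is not real, they must vanish, and \eqref{key} with $\sigma=\varrho$ gives $|\lambda|\le\varrho$. If $\lambda$ is real, then so is the corresponding $\omega$. By Lemma \ref{Lem3}, $\omega>0$ and
\[
|\lambda|=\chi\big(\max\{\omega,1/\omega\}\big)\le\chi\big(\max\{a_2/\alpha,\ \beta/s_1,\ \theta\}\big)\le\varrho .
\]
Hence $\rho(\Gamma_{\alpha,\beta})\le\varrho$.

For $\cA=\diag(a_2,s_1)\in\cS$ the eigenvalues of $\Gamma_{\alpha,\beta}$ are $-\chi(a_2/\alpha)$ and $\chi(\beta/s_1)$. For $\cA=\cA(a_1,s_2)$, Eq. \eqref{test} gives $\rho(\Gamma_{\alpha,\beta})^2\ge|\chi(\theta)|$. So one of these two matrices attains the value $\varrho$.

It remains to prove \eqref{power}. Take $\varrho<\sigma<1$ and a real unit vector $v$. Applying \eqref{key} to $\hG^jv$ and using $(\hG^j)^TJ=J\hG^j$, we get
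\begin{align*}
\|\hG^{j+1}v\|_2^2&\le\sigma^2\|\hG^jv\|_2^2-(1-\sigma^2)\,v^TJ\hG^{2j+1}v\\
&\le\sigma^2\|\hG^jv\|_2^2+(1-\sigma^2)\|\hG^{2j+1}\|_2 .
\end{align*}
Put $t_j=\sigma^{-j}\|\hG^j\|_2$ and $c=(1-\sigma^2)/\sigma$. Dividing by $\sigma^{2j+2}$, summing over $j$ and maximizing over $v$ yields
\[
t_k^2\le1+c\sum_{j=0}^{k-1}t_{2j+1}.
\]
The number $L=\sup_{j\ge0}t_j/(1+cj)$ is finite because $\rho(\hG)<\sigma$, and $L\ge t_0=1$. Consequently
\[
t_k^2\le1+L(ck+c^2k^2)\le L(1+ck)^2\qquad(k\ge0).
\]
Thus $L^2\le L$, so $L=1$ and $\|\hG^k\|_2\le(1+ck)\sigma^k$. Letting $\sigma\downarrow\varrho$ gives \eqref{power}.
\end{proof}

\begin{thm}\label{th2}
Let $R=\sqrt{2\kappa_A+2\kappa_G-1}$. The function $\varrho(\alpha,\beta)$ has the unique minimizer
\[
\alpha_*=\frac{a_2}{R},\qquad\beta_*=Rs_1,\qquad\textrm{and}\qquad\varrho(\alpha_*,\beta_*)=\frac{R-1}{R+1}.
\]
\end{thm}

\begin{proof}
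At $(\alpha_*,\beta_*)$ the value of $\theta$ is $\theta_*=(\kappa_A+\kappa_G)/R=(R^2+1)/(2R)$, and $\chi(\theta_*)=\chi(R)^2$. So all three terms in the definition of $\varrho$ equal $\chi(R)$. Conversely, let $\varrho(\alpha,\beta)\le\chi(R)$. The three terms give $\alpha\ge\alpha_*$, $\beta\le\beta_*$ and $\theta\le\theta_*$, respectively. Since $\theta$ is strictly increasing in $\alpha$ and strictly decreasing in $\beta$, it follows that $(\alpha,\beta)=(\alpha_*,\beta_*)$.
\end{proof}

\begin{remark}\rm
Requiring $B$ to have full row rank, as in \cite{SMH}, does not lower the supremum of $\rho(\Gamma_{\alpha,\beta})$. Indeed, $\diag(a,s)$ is the limit as $\varepsilon\to0$ of the matrices in $\cS$ with $A=a$, $B=\varepsilon$ and $C=s-\varepsilon^2/a$. For the preconditioner $\mathcal{P}=\frac12(\Omega+\cA)$ we have $\mathcal{P}^{-1}\cA=I-\Gamma_{\alpha,\beta}$. Hence $\varrho(\alpha,\beta)$ is also the radius of the smallest disc centred at $1$ that contains the preconditioned spectrum for all $\cA\in\cS$.
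\end{remark}

\begin{remark}\label{RemSing}\rm
Suppose that $G\ne0$ is singular. Then $\ker G=\ker B^T\cap\ker C$, so both $\cA$ and $\cA^T$ vanish on $\{0\}\times\ker G$, and $\Gamma_{\alpha,\beta}$ is the identity there. The restriction of $\cA$ to the orthogonal complement has the form \eqref{sys} with a positive definite $G$. Our upper bounds therefore apply to consistent singular systems, if $s_1$ bounds the positive eigenvalues of $G$ from below and the error is measured modulo $\ker\cA$.
\end{remark}

For nonsymmetric $A$ the matrix $J\hG$ is no longer symmetric. The next theorem shows that Lemma \ref{Lem1} still leads to the correct order of the convergence rate. It makes the convergence theorems of \cite{CLY,SMH2} quantitative.

\begin{thm}\label{th3}
Let $\alpha,\beta>0$, $\ell=\sqrt{1+\eta^2}$ and $\Lambda=\max\{\ell^2a_2/\alpha,\ \ell^2\beta/s_1,\ \theta\}$. Then $\rho(\Gamma_{\alpha,\beta})<1$ for every $\cA\in\cS_\eta$, and
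\[
\frac{\Lambda}{4}\le\sup_{\cA\in\cS_\eta}\frac{1+\rho(\Gamma_{\alpha,\beta})^2}{1-\rho(\Gamma_{\alpha,\beta})^2}\le6\Lambda .
\]
The least value of $\Lambda$ is $\Lambda_*=\ell\sqrt{\kappa_A+\kappa_G}$. It is attained at $\alpha=\ell^2a_2/\Lambda_*$, $\beta=\Lambda_*s_1/\ell^2$.
\end{thm}

\begin{proof}
The last assertion follows from $\Lambda\ge\theta\ge\ell^2(\kappa_A+\kappa_G)/\Lambda$ and substitution. Now assume $\alpha=\beta=1$. Let $(x;y)$ be a unit eigenvector of $\cA$ for the eigenvalue $\omega$, and put
\[
X=\norm{x}_2^2,\qquad Y=\norm{y}_2^2,\qquad p=x^*Hx,\qquad r=\Re\omega=p+y^*Cy .
\]
The two block equations give $\omega X+\overline{\omega}Y=x^*Ax+y^*Cy$. From the imaginary part of this identity and from Lemma \ref{Lem1} we obtain
\[
|\Im\omega|\,|X-Y|\le\eta p,\qquad X\le r/a_1,\qquad|\omega|^2Y\le s_2r .
\]
We claim that
\begin{equation}\label{claim}
1+|\omega|^2\le12\Lambda r .
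\end{equation}
If $X,Y\ge\frac13$, then $1+|\omega|^2\le3\theta r$.

If $Y<\frac13$, then $1\le3r/(2a_1)$ and $|\Im\omega|\le3\eta p$. Also $p\le\min\{a_2,r\}$ and $r\le\max\{a_2,s_2\}\le\Lambda$. Hence
\[
1+|\omega|^2\le\Big(\frac{3}{2a_1}+\Lambda+9\eta^2a_2\Big)r\le12\Lambda r .
\]

If $X<\frac13$, then $|\omega|^2\le\frac32s_2r$ and $|\Im\omega|\le3\eta r$, so that $|\omega|\le3\ell r$. When $r\ge a_1/3$ we again have $1+|\omega|^2\le3\theta r$. When $r<a_1/3$ we have $|\omega|\le\ell a_1$. From $B^Ty=\omega x-Ax$ and $\|H^{-1/2}AH^{-1/2}\|_2\le\ell$ it then follows that
\[
\|H^{-1/2}B^Ty\|_2\le(|\omega|/a_1+\ell)\sqrt p\le2\ell\sqrt p .
\]
Thus $\frac23s_1\le y^*Gy\le4\ell^2r$. This gives $1\le6\Lambda r$, and \eqref{claim} holds in all cases.

By \eqref{claim}, $r>0$. So $\lambda=(1-\omega)/(1+\omega)$ satisfies $|\lambda|<1$ and
\begin{equation}\label{Phi}
\frac{1+|\lambda|^2}{1-|\lambda|^2}=\frac{1+|\omega|^2}{2\Re\omega}\le6\Lambda .
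\end{equation}

We turn to the lower bound. For $\cA(a_1,s_2)$ we have $\rho(\Gamma_{\alpha,\beta})^2\ge\chi(\theta)$, so the supremum is at least $\theta$. Next let $n=m=2$ and $A=a_2\left(\begin{smallmatrix}1&\eta\\-\eta&1\end{smallmatrix}\right)$. With $B=0$ and $C=s_1I$, the eigenvalue $\omega=a_2(1+i\eta)$ makes the quotient in \eqref{Phi} at least $\ell^2a_2/2$. With $B=\sqrt{a_2s_1}\,I$ and $C=0$, the roots $\omega_1,\omega_2$ of $\omega^2-a_2(1+i\eta)\omega+a_2s_1$ are eigenvalues. Their reciprocals $z_1,z_2$ have positive real parts and sum $(1+i\eta)/s_1$. By the Cauchy--Schwarz inequality,
\[
\frac1{\Re\omega_1}+\frac1{\Re\omega_2}=\frac{|z_1|^2}{\Re z_1}+\frac{|z_2|^2}{\Re z_2}\ge\frac{|z_1+z_2|^2}{\Re(z_1+z_2)}=\frac{\ell^2}{s_1}.
\]
So for one of the roots the quotient in \eqref{Phi} is at least $\ell^2/(4s_1)$.
\end{proof}

\section{The generalized shift-splitting method with variable parameters}\label{Sec3}

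In this section $A$ is symmetric and $\kappa_A,\kappa_G>1$. If step $j$ of \eqref{it} uses the parameters $\alpha_j,\beta_j>0$, then $k$ steps multiply the error by
\[
P_k=\Gamma_{\alpha_k,\beta_k}\cdots\Gamma_{\alpha_1,\beta_1}.
\]
Our aim is to estimate
\[
E_k=\inf_{\alpha_1,\beta_1,\dots,\alpha_k,\beta_k>0}\ \sup_{\cA\in\cS}\rho(P_k).
\]

We first recall some classical facts. For $\kappa>1$ let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $\xi=\sqrt{1-\kappa^{-2}}$ and $1/\kappa$, respectively. Let $\sn,\cn,\dn$ be the Jacobi functions with modulus $\xi$. On $[0,K]$ the function $\dn$ decreases from $1$ to $1/\kappa$. The quantity
\[
\gamma(\kappa)=\frac{K}{\pi K'}
\]
is continuous in $\kappa$ and satisfies $0<\gamma(\kappa)\le2\pi^{-2}\log(4\kappa)$ (see \cite[Section 3]{BT}). The $l$ \emph{Zolotarev points} of an interval $[c/\kappa,c]$ are $z_j=c\dn\big((2j-1)K/(2l)\big)$, $1\le j\le l$. They satisfy
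\begin{equation}\label{zol}
\max_{c/\kappa\le\omega\le c}\ \prod_{j=1}^l\left|\frac{z_j-\omega}{z_j+\omega}\right|\le2e^{-l/\gamma(\kappa)} .
\end{equation}
These are the optimal parameters of the alternating direction implicit method \cite{W}. The square of the left-hand side is the Zolotarev number bounded in \cite[Corollary 3.2]{BT}. For $l=0$ the inequality is trivial.

\begin{alg}\rm\label{Alg1}
Choice of $k=k_A+k_G$ parameter pairs, for given integers $k_A,k_G\ge0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item Set $\tau=(1+\delta)^2s_2/(\delta a_1)$.
\item Let $\alpha_1,\dots,\alpha_{k_A}$ be the $k_A$ Zolotarev points of $I_A=[a_1/(1+\delta),\,a_2]$.
\item Let $\alpha_{k_A+1},\dots,\alpha_k$ be the $k_G$ Zolotarev points of $I_G=[s_1/\tau,\,(1+\delta)s_2/\tau]$.
\item Set $\beta_j=\tau\alpha_j$ for $1\le j\le k$.
\end{enumerate}
\end{alg}

It is known from \cite{BS,LP} that a saddle point matrix with a sufficiently dominant (1,1)-block is self-adjoint in a suitable inner product. In the next proof, Lemma \ref{Lem2} supplies such an inner product, a bound for its condition number and a gap in the spectrum.

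\begin{thm}\label{th4}
Let $\cA\in\cS$, choose the parameters by Algorithm \ref{Alg1}, and put $\Omega_0=\diag(I,\tau I)$ and
\[
Z=2\max\Big\{e^{-k_A/\gamma((1+\delta)\kappa_A)},\ e^{-k_G/\gamma((1+\delta)\kappa_G)}\Big\}.
\]
Then $\rho(P_k)\le Z$ and $\norm{P_k}_{\Omega_0}\le\dfrac{1+\sqrt\delta}{1-\sqrt\delta}\,Z$.
\end{thm}

\begin{proof}
Let $\cA_0=\Omega_0^{-1/2}\cA\Omega_0^{-1/2}$. For the pair $(\alpha,\tau\alpha)$ the matrix $\hG$ and the number $\theta$ are
\[
\hG_\alpha=(\alpha I+\cA_0)^{-1}(\alpha I-\cA_0),\qquad\theta=\frac{\alpha}{a_1}+\frac{\delta a_1}{(1+\delta)^2\alpha}.
\]
We have $\theta<1$ precisely when $\delta a_1/(1+\delta)<\alpha<a_1/(1+\delta)$, that is, when $\alpha$ lies in the gap between $I_G$ and $I_A$. For such $\alpha$, Lemma \ref{Lem2} shows that $-J\hG_\alpha$ is SPD. In particular, $\hG_\alpha$ is nonsingular, so $\cA_0$ has no eigenvalue in the gap.

Now take $\alpha=\sqrt\delta\,a_1/(1+\delta)$ and $W=-J\hG_\alpha$. Then $\theta=2\sqrt\delta/(1+\delta)$, and Lemma \ref{Lem2} gives
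\begin{equation}\label{W}
\Big(\frac{1-\sqrt\delta}{1+\sqrt\delta}\Big)^2I\preceq W\preceq I .
\end{equation}
The matrix $W\cA_0$ is $J$ times a real rational function of $\cA_0$, so it is symmetric. Hence $W^{1/2}\cA_0W^{-1/2}$ is symmetric too. The eigenvalues of $\cA_0$ are therefore real. By Lemma \ref{Lem3} they lie in $[s_1/\tau,a_2]$, and thus in $I_G\cup I_A$.

Finally, $\Omega_0^{1/2}P_k\Omega_0^{-1/2}=\psi(\cA_0)$, where $\psi(\omega)=\prod_{j}(\alpha_j-\omega)/(\alpha_j+\omega)$. Each factor has modulus at most one for $\omega>0$, so \eqref{zol} gives $|\psi|\le Z$ on $I_G\cup I_A$. Hence $\rho(P_k)=\|W^{1/2}\psi(\cA_0)W^{-1/2}\|_2\le Z$, and the bound for $\norm{P_k}_{\Omega_0}$ follows from \eqref{W}.
\end{proof}

Algorithm \ref{Alg1} keeps the ratio $\beta_j/\alpha_j$ constant. We now show that varying it cannot improve the asymptotic rate. In one variable, lower bounds for Zolotarev problems are obtained from the equilibrium measure of a condenser (see Gonchar \cite{Gon}). We adapt this idea to the determinant of $P_k$, which is insensitive to the order of the factors. Put
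\[
\varphi(z)=-\log|\chi(z)|\in[0,\infty],\qquad
w_\kappa(t)=\begin{cases}\dn\big(Kt/\gamma(\kappa)\big),&0<t\le\gamma(\kappa),\\0,&t>\gamma(\kappa).\end{cases}
\]
The function $\varphi$ vanishes at $0$, increases on $[0,1]$ and decreases on $[1,\infty)$. It is convex on each of these two intervals, since $\varphi''(z)=(z-1)^{-2}-(z+1)^{-2}\ge0$. The next lemma is the classical equilibrium property, proved here for completeness.

\begin{lem}\label{Lem4}
For all $\kappa>1$ and $c>0$ we have $\int_0^\infty\varphi(c\,w_\kappa(t))\,dt\le1$.
\end{lem}

\begin{proof}
If $c<1$, the integrand is at most its value for $c=1$. If $c>\kappa$, it is at most its value for $c=\kappa$. So we may assume $1/c=\dn\zeta$ with $\zeta\in[0,K]$. Let $F=\xi\sn\cn/\dn$. The addition theorem for $\dn$ gives
\[
\left|\frac{\dn z-\dn\zeta}{\dn z+\dn\zeta}\right|=\Big|F\Big(\frac{z+\zeta}2\Big)F\Big(\frac{z-\zeta}2\Big)\Big| .
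\]
With the nome $q=e^{-\pi K'/K}=e^{-1/\gamma(\kappa)}$, the product expansions of the Jacobi functions \cite[Chapter XXII]{WW} give, for real $z$,
\[
F(z)=2q^{1/2}\sin\frac{\pi z}{K}\ \prod_{j\ge1}\frac{|1-q^{4j}e^{2\pi iz/K}|^2}{|1-q^{4j-2}e^{2\pi iz/K}|^2}.
\]
Thus $\log|F|$ is even and $K$-periodic. Its mean value is $\frac12\log q$, because $\log|1-re^{i\phi}|$ has mean zero in $\phi$ for $0\le r\le1$. Hence
\[
\int_0^K\varphi(c\dn z)\,dz=-\int_{-K}^K\log\Big|F\Big(\frac{z+\zeta}2\Big)\Big|\,dz=-K\log q=\frac{K}{\gamma(\kappa)}.
\]
The substitution $z=Kt/\gamma(\kappa)$ shows that the integral in the lemma equals $1$.
\end{proof}

The main step is that the same bound holds for a sum of two such functions, even when they belong to different intervals. The monotone matching used here is akin to the one behind displacement convexity \cite{Mc}.

\begin{lem}\label{Lem5}
Let $w_A=w_{\kappa_A}$ and $w_G=w_{\kappa_G}$. For all $c_1,c_2>0$,
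\[
\int_0^\infty\varphi\big(c_1w_A(t)+c_2w_G(t)\big)\,dt\le1 .
\]
\end{lem}

\begin{proof}
The functions $f_1=c_1w_A$ and $f_2=c_2w_G$ are nonincreasing and vanish for large $t$. So there is a $t_0\ge0$ such that $f_1+f_2>1$ on $(0,t_0)$ and $f_1+f_2\le1$ on $(t_0,\infty)$. With the convention $f_i(0-)=\infty$ we have
\[
f_1(t_0+)+f_2(t_0+)\le1\le f_1(t_0-)+f_2(t_0-).
\]
Choose numbers $\mu_i\in[f_i(t_0+),f_i(t_0-)]$ with $\mu_1+\mu_2=1$. Then, for $i=1,2$, we have $f_i\ge\mu_i$ on $(0,t_0)$ and $f_i\le\mu_i$ on $(t_0,\infty)$.

Suppose that $\mu_1,\mu_2>0$. For $t\ne t_0$ the numbers $f_1(t)/\mu_1$ and $f_2(t)/\mu_2$ lie both in $[0,1]$ or both in $[1,\infty)$. By convexity on these intervals,
\[
\varphi(f_1+f_2)\le\mu_1\varphi(f_1/\mu_1)+\mu_2\varphi(f_2/\mu_2).
\]
Integrating and using Lemma \ref{Lem4} proves the assertion.

If $\mu_2=0$, then $f_1+f_2\ge f_1\ge1$ on $(0,t_0)$ and $f_2=0$ on $(t_0,\infty)$. So $\varphi(f_1+f_2)\le\varphi(f_1)$ for $t\neq t_0$, and Lemma \ref{Lem4} applies again. The case $\mu_1=0$ is symmetric.
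\end{proof}

\begin{thm}\label{th5}
Let $\kappa_A,\kappa_G>1$ and $M=\gamma(\kappa_A)+\gamma(\kappa_G)$. Then, for every $k\ge1$,
\begin{equation}\label{Ek}
e^{-k/M}\le E_k\le2e^{-(k-1)/M}.
\end{equation}
In particular, $E_k^{1/k}\to e^{-1/M}$. Moreover, for each $k\ge1$ and $\varepsilon\in(0,1)$ there are a matrix $\cA\in\cS$ and a vector $v\ne0$ such that
\begin{equation}\label{single}
\norm{P_kv}_2\ge(1-\varepsilon)e^{-k/M}\norm{v}_2
\end{equation}
for all choices of $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k>0$ simultaneously.
\end{thm}

\begin{proof}
Write $\gamma_A=\gamma(\kappa_A)$ and $\gamma_G=\gamma(\kappa_G)$. Take $k_A=\lceil(k-1)\gamma_A/M\rceil$ and $k_G=k-k_A$. Both $k_A/\gamma_A$ and $k_G/\gamma_G$ are at least $(k-1)/M$. Letting $\delta\downarrow0$ in Theorem \ref{th4} proves the upper bound in \eqref{Ek}.

Let $\gamma_-$ and $\gamma_+$ be the smaller and the larger of $\gamma_A,\gamma_G$. For $0<t\le\gamma_+$ we define a test block as follows.
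\begin{itemize}
\item If $t\le\gamma_-$, it is the $2\times2$ matrix $\cA\big(a_1/w_A(t),\,s_2w_G(t)\big)$.
\item If $\gamma_G<t\le\gamma_A$, it is the scalar $A=a_1/w_A(t)$, with no $y$-unknown.
\item If $\gamma_A<t\le\gamma_G$, it is the scalar $C=s_2w_G(t)$, with no $x$-unknown.
\end{itemize}
Each block belongs to $\cS$ or is a direct summand of a diagonal matrix in $\cS$. Its order $N(t)\in\{1,2\}$ satisfies $\int_0^{\gamma_+}N(t)\,dt=M$.

Fix any parameters, let $P_k(t)$ be the matrix $P_k$ of the block with index $t$, and put $D(t)=|\det P_k(t)|$. In all three cases we have, using \eqref{test} in the first,
\begin{equation}\label{D}
D(t)=\prod_{j=1}^k\Big|\chi\Big(\frac{\alpha_j}{a_1}w_A(t)+\frac{s_2}{\beta_j}w_G(t)\Big)\Big| .
\end{equation}
Lemma \ref{Lem5}, applied to each factor, gives
\begin{equation}\label{logD}
\int_0^{\gamma_+}\log D(t)\,dt\ge-k .
\end{equation}
If $E=\sup_{\cA\in\cS}\rho(P_k)$, then $D(t)\le E^{N(t)}$. Hence $M\log E\ge-k$, which is the lower bound in \eqref{Ek}.

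To prove \eqref{single}, put $Q(t)=N(t)D(t)^{2/N(t)}$. The arithmetic--geometric mean inequality for the squared singular values gives $\norm{P_k(t)}_F^2\ge Q(t)$ in the Frobenius norm. By \eqref{logD} and Jensen's inequality for the probability measure $N(t)\,dt/M$,
\[
\int_0^{\gamma_+}Q(t)\,dt\ge Me^{-2k/M}.
\]
On each of the intervals $(0,\gamma_-)$ and $(\gamma_-,\gamma_+)$, the logarithmic derivative of every argument of $\chi$ in \eqref{D} is a convex combination of the logarithmic derivatives of those of $w_A,w_G$ that do not vanish there. It is therefore bounded independently of the parameters. Since $\chi(z)=\tanh(\frac12\log z)$, the function $Q$ is Lipschitz on both intervals, with a constant independent of the parameters. Hence there is a partition of these intervals, with lengths $\Delta_i$ and midpoints $t_i$, such that
\[
\sum_i\Delta_iQ(t_i)\ge(1-\varepsilon)^2Me^{-2k/M}
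\]
for all parameters.

Let $\cA$ be the direct sum over $i$ of $N(t_i)$ copies of the block with index $t_i$, with the $x$-unknowns ordered first. Then $\cA\in\cS$. On the copies of the $i$th block, let $v$ consist of the $N(t_i)$ coordinate vectors, one for each copy, multiplied by $\sqrt{\Delta_i}$. Then $\norm{v}_2^2=\sum_i\Delta_iN(t_i)=M$ and $\norm{P_kv}_2^2=\sum_i\Delta_i\norm{P_k(t_i)}_F^2\ge\sum_i\Delta_iQ(t_i)$. This proves \eqref{single}.
\end{proof}

\begin{remark}\label{RemCount}\rm
By \eqref{Ek}, no parameter sequence achieves $\norm{P_k}\le\varepsilon$ on all of $\cS$, in any induced norm, with fewer than $M\log(1/\varepsilon)$ steps. By \eqref{single}, in the Euclidean norm this remains true when the parameters may depend on the matrix and on the initial error. On the other hand, Algorithm \ref{Alg1} with $\delta=\frac14$ and
\[
k_A=\Big\lceil\frac{2}{\pi^2}\log(5\kappa_A)\log\frac6\varepsilon\Big\rceil,\qquad k_G=\Big\lceil\frac{2}{\pi^2}\log(5\kappa_G)\log\frac6\varepsilon\Big\rceil
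\]
gives $\norm{P_k}_{\Omega_0}\le\varepsilon$ for every $\cA\in\cS$.
\end{remark}

\section{Numerical Illustration}\label{Sec4}

For standard stable or stabilized finite element discretizations of the Stokes problem on quasi-uniform meshes of size $h$, one has $\kappa_A=O(h^{-2})$ and $\kappa_G=O(1)$ (see \cite{ESW}). Constant pressures are handled by Remark \ref{RemSing}. Theorem \ref{th2} then gives a convergence factor at most $1-ch$ with $c>0$ independent of $h$, while Algorithm \ref{Alg1} needs $O(\log(1/h)\log(1/\varepsilon))$ steps.

Table \ref{Tbl} lists rounded values of our formulas for $\kappa_G=10$ and $\varepsilon=10^{-9}$, with $\varrho_*=\varrho(\alpha_*,\beta_*)$. They are evaluations of the proved expressions and do not come from computer runs. The last two columns are the necessary and the sufficient numbers of steps from Remark \ref{RemCount}.

\begin{table}[ht]
\centering
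\caption{Worst-case factors and step counts on $\cS$ for $\kappa_G=10$ and $\varepsilon=10^{-9}$.\label{Tbl}}
\medskip
\begin{tabular}{ccccccc}\hline
&\multicolumn{2}{c}{Fixed parameters}&&\multicolumn{3}{c}{Variable parameters}\\ \cline{2-3}\cline{5-7}
$\kappa_A$&$\varrho_*$&$\log\varepsilon/\log\varrho_*$&&$e^{-1/M}$&$M\log(1/\varepsilon)$&$k_A+k_G$\\ \hline
$10^2$&0.8734&153&&0.60&40.6&47\\
$10^4$&0.9860&1466&&0.71&60.0&68\\
$10^6$&0.9986&14654&&0.77&79.3&89\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{Sec5}

For a symmetric positive definite (1,1)-block, the inequality $\rho(\Gamma_{\alpha,\beta})<1$ of \cite{SMH} has been sharpened to an exact worst-case formula in terms of spectral bounds for $A$ and the Schur complement. On the same class we have found the optimal fixed parameters and, for $\kappa_A,\kappa_G>1$, the optimal asymptotic factor over all sequences of positive parameters. For a nonsymmetric (1,1)-block our result concerns fixed parameters and is sharp only up to a constant. Optimality refers throughout to the worst case of iteration \eqref{it} with exact solves. A particular matrix may allow faster convergence, and other parameters may be preferable when the splitting is used to precondition a Krylov subspace method.

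\end{document}
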